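# THE NUMBER OF INEXACT PROXIMAL SUBPROBLEMS NEEDED FOR ONE LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating linearization replaces a convex function $h$ by an affine minorant read off from a proximal subproblem with coefficient $\mu$. An $\varepsilon$-optimal solution does not in general supply such a minorant with error $O(\varepsilon)$. We study how many $\varepsilon$-optimal solutions, with freely chosen centers and coefficients, are needed to find the slope of a minorant that lowers the subproblem value by at most $K\varepsilon$, for fixed $K>1$. Let $h$ be closed and convex on $R^n$, with a domain of diameter at most $D$, and let $\Lambda=\mu D^2/\varepsilon\to\infty$. In each fixed dimension, the optimal number for randomized methods that see only the returned points lies between $1-o(1)$ and $51+o(1)$ times $n\log_2\log_2\Lambda$. A deterministic method needs $O(n^2\log\log\Lambda)$, whereas the cutting plane bound is logarithmic in $\Lambda$. In unrestricted dimension and for noninteger $K$, the deterministic complexity is $\Theta(\Lambda^{1/\lfloor K\rfloor})$.

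*AMS Mathematics Subject Classification*: 90C25, 90C60.

*Key words and phrases*: convex programming, alternating linearization, inexact proximal point, approximate subdifferential, oracle complexity.

## 1. Introduction

Many decomposition methods for minimizing a sum $h+f$ of convex functions pass linear models from one subproblem to the next. In the alternating linearization method of Kiwiel, Rosa and Ruszczyński [8], once the model of $f$ is absorbed into $h$, the subproblem is

$$\xi^*=\min_x\ h(x)+w(x),\qquad w(x)=\tfrac12\mu\|x-\bar x\|^2. \tag{1}$$

Its solution $z$ gives the subgradient $g=\mu(\bar x-z)$. Replacing $h$ by the corresponding linearization leaves $\xi^*$ unchanged, and the convergence proof rests on this fact.

Li, Pang and Xia [11] use $\varepsilon$-optimal solutions $z$ instead. In Remark (iii) of their Section 2 they infer that $\mu(\bar x-z)\in\partial_\varepsilon h(z)$. This inclusion is strictly stronger than $\varepsilon$-optimality, see [15, 16]. For example, let $h$ be the indicator of $[-D/2,D/2]$, let $\bar x=0$, and suppose $\Lambda:=\mu D^2/\varepsilon\ge8$. Then $z=\sqrt{2\varepsilon/\mu}$ is $\varepsilon$-optimal, but its linear model exceeds $h$ at $-D/2$ by more than $\varepsilon\sqrt{\Lambda/2}$.

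In this paper we ask what it costs to repair this step with further $\varepsilon$-optimal solutions. Let $h$ be closed, proper and convex, with $\operatorname{diam}\operatorname{dom}h\le D$. The best affine minorant with slope $g$ is $\langle g,\cdot\rangle-h^*(g)$. Substituting it in (1) lowers the optimal value by

$$\phi(g)=\xi^*+h^*(g)-\langle g,\bar x\rangle+\tfrac1{2\mu}\|g\|^2 .$$

The task is to find $g$ with $\phi(g)\le K\varepsilon$. For all $z\in\operatorname{dom}h$,

$$[h(z)+w(z)-\xi^*]+\phi(g)=[h(z)+h^*(g)-\langle g,z\rangle]+\tfrac1{2\mu}\|g-\mu(\bar x-z)\|^2 . \tag{2}$$

Hence such a $g$ is a $(K+1)\varepsilon$-subgradient at every $\varepsilon$-optimal $z$. Conversely, $g=\mu(\bar x-z)\in\partial_{K\varepsilon}h(z)$ implies $\phi(g)\le K\varepsilon$. Our lower bounds therefore apply to the inclusion used in [11], even when it is relaxed by the factor $K$.

The notions of inexactness are compared in [1, 10, 15], and their different effects on convergence rates are quantified in [14, 16]. Lower bounds for minimization with exact or weak proximal oracles appear in [17, 4]. For the present task, the best bounds we know come from using the solver for approximate linear optimization. Conditional gradients [7] then take $O(\Lambda)$ calls, and cutting planes [5, 12, 13] take $O(n\log(n\Lambda))$ calls. We show that in fixed dimension the true dependence on $\Lambda$ is doubly logarithmic, for methods that see only the returned points. Only calls to the solver are counted, and arithmetic is free.

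Section 2 treats deterministic methods in unrestricted dimension. Section 3 gives the doubly logarithmic method. Section 4 contains its analysis and the matching lower bound.

## 2. Linearization in Unrestricted Dimension

Replacing $h$ by $h(\bar x+\sqrt{\varepsilon/\mu}\,\cdot)/\varepsilon$, we assume from now on that $\varepsilon=\mu=1$ and $\bar x=0$. Then $\Lambda=D^2$, and we assume $\Lambda\ge4$.

A *call* $(g,\nu)$, with $\nu>0$, returns a point that minimizes

$$h(z)-\langle g,z\rangle+\tfrac\nu2\|z\|^2$$

up to an error of $1$. This is the proximal subproblem with center $g/\nu$ and coefficient $\nu$. The solver may return any such point, and its choice may depend on earlier calls. A method knows $n$, $\Lambda$ and $K$. It *succeeds* if its output satisfies $\phi(g)\le K$.

**Notations**

| Symbol | Meaning |
|---|---|
| $B$ | closed Euclidean unit ball |
| $z^*,\ g^*$ | solution of (1), and $g^*=-z^*$ |
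| $\phi(g)$ | $\xi^*+h^*(g)+\frac12\Vert g\Vert^2$ |
| $\phi_t(x)$ | $\min_a\ \phi(a)+\frac1{2t}\Vert a-x\Vert^2$ |
| $P_t(x)$ | $(x-tz)/(1+t)$, where $z$ answers the call $(\frac x{1+t},\frac t{1+t})$ |

By Fenchel duality, $\min\phi=\phi(g^*)=0$. For all $g$ and $p$,

$$\tfrac12\|g-g^*\|^2\le\phi(g)\le\phi(p)+(D+\|p-g^*\|)\|g-p\|+\tfrac12\|g-p\|^2. \tag{3}$$

The first inequality is strong convexity. The second follows from $h^*(g)-h^*(p)\le\sup_{z\in\operatorname{dom}h}\langle z,g-p\rangle$ and $\|z+p\|\le D+\|p-g^*\|$.

**Lemma 1.** *Let $\tilde p=P_t(x)$, and let $p$ attain the minimum in $\phi_t(x)$. For every $a$:*

(a) $\phi(a)+\frac1{2t}\|a-x\|^2\ge\phi_t(x)-1+\frac1{2t}\|a-\tilde p\|^2$;

(b) $\|\tilde p-p\|^2\le2t$ *and* $\phi(a)\ge\phi_t(x)-1+\frac1t\langle x-\tilde p,a-x\rangle$;

(c) $\phi(x)\le(1+4t)\phi_t(x)+2t\Lambda$ *if* $t\le\frac12$.

*Proof.* Put $\psi_z(a)=\xi^*+\langle a,z\rangle-h(z)+\frac12\|a\|^2\le\phi(a)$. The function $\psi_z+\frac1{2t}\|\cdot-x\|^2$ is minimized at $(x-tz)/(1+t)$, with value

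$$\xi^*+\frac{\|x\|^2}{2(1+t)}-\Big[h(z)-\frac{\langle x,z\rangle}{1+t}+\frac{t\|z\|^2}{2(1+t)}\Big].$$

By Fenchel duality the maximum of this value over $z$ is $\phi_t(x)$. The returned $z$ therefore gives at least $\phi_t(x)-1$, and strong convexity yields (a). Taking $a=p$ in (a) gives the first part of (b), and expanding the squares gives the second.

For $t\le\frac12$ we have $\frac1{2t}-\frac12\ge\frac1{4t}$. So (3) gives

$$\phi(x)\le\phi_t(x)+t(D+\|p-g^*\|)^2\le\phi_t(x)+t(2\Lambda+4\phi(p)).$$

Since $\phi(p)\le\phi_t(x)$, this proves (c). □

The next algorithm applies the inexact gradient method of [3] to a sequence of envelopes. Its parameters are integers $k,m\ge1$ and $S\ge2$.

**Algorithm I: linearization by averaging.**

**Step 0:** `Initiation`
Let $z$ answer the call $(0,1)$. Set $g^1=-z$ and $j=1$.

**Step 1:** `Averaging`
Put $t=S^{-j}$. Compute $g^{i+1}=P_t(g^i)$ for $i=1,\dots,mS$. Let $\bar g$ be the mean of $g^1,\dots,g^{mS}$.

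**Step 2:** `Restart`
If $j=k$, output $\bar g$. Otherwise set $g^1=P_t(\bar g)$, increase $j$ by one and go to Step 1.

**End of the algorithm**

The lower bound below combines the resisting oracle of [13, 17] with copies, at separated scales, of the simplex example for conditional gradients [7].

**Theorem 1.** *Fix $K$ with $k<K<k+1$, where $k\ge1$ is an integer. The least number of calls with which a deterministic method always succeeds in every dimension is $\Theta(\Lambda^{1/k})$ as $\Lambda\to\infty$. The constants depend only on $K$. This remains true if a call may instead request an exact value of $h$.*

*Proof. Upper bound.* We claim that round $j$ of Algorithm I starts with $\|g^1-p\|^2\le2St$ for some $p$ with $\phi(p)\le(j-1)(1+1/m)$. For $j=1$ take $p=g^*$. Sum Lemma 1(a) over the round with $a=p$. By convexity of $\phi_t$,

$$\phi_t(\bar g)\le\phi(p)+1+\frac{\|g^1-p\|^2}{2tmS}\le j(1+1/m).$$

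Lemma 1(b) then gives the claim for $j+1$.

Choose $m$ with $k(1+1/m)<K$, and $S=\lceil(C\Lambda)^{1/k}\rceil$ with $C=C(K)$ large. By Lemma 1(c) the output succeeds. The number of calls is $k(mS+1)$.

*Lower bound.* Consider a method making $N$ calls. Choose $a>16$ so large that $\eta=1-4/\sqrt a$ satisfies $(k+1)\eta-1/a>K$. Take $k+1$ blocks of variables, of dimensions $m_1=\dots=m_k=N+1$ and $m_{k+1}=1$. Put $\lambda_0=1$ and $\lambda_j^2=am_j\lambda_{j-1}^2$, and define

$$\bar h(z)=-\eta\sum_{j=1}^{k+1}\frac1{\lambda_j}\sum_s z_{j,s}\quad\text{on}\quad\Big\{z\ge0:\ \sum_sz_{j,s}\le\lambda_j\ \text{for all }j\Big\},$$

with $\bar h=+\infty$ elsewhere. The squared diameter of the domain is at most $2\sum_j\lambda_j^2\le4a^{k+1}(N+1)^k$. It suffices to show that the method fails whenever this last number is at most $\Lambda$.

Let $X_i$ be spanned by the first $i$ coordinates of each of the first $k$ blocks. We claim that a call $(g,\nu)$ with $g\in X_{i-1}$, $i\le N$, has an admissible answer in $X_i$.

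Start from the exact solution. Let $\tau\le\lambda_j$ be the sum of its coordinates in block $j$ that lie outside $X_{i-1}$. Setting them to zero increases the objective by at most

$$\frac{\eta\tau}{\lambda_j}-\frac{\nu\tau^2}{2m_j}\le\min\Big\{\eta,\frac1{a\nu\lambda_{j-1}^2}\Big\}.$$

For $j\le k$ we may instead move the whole mass $\tau$ to coordinate $i$, at a cost of at most $\nu\lambda_j^2$.

Let $j_0$ be the first $j\in\{1,\dots,k\}$ with $\nu\lambda_j^2\ge a^{-1/2}$, or $k+1$ if there is none. Move the mass in the blocks $j<j_0$, and delete it in the others. By geometric summation, the blocks $j<j_0$ cost at most $2/\sqrt a$ in total, and so do the blocks $j>j_0$. The whole cost is at most $\eta+4/\sqrt a=1$, which proves the claim.

Now let $n=(k+1)(N+1)+1$. Define $h(Uz)=\bar h(z)$, and $h=+\infty$ off the range of $U$, where the orthonormal columns of $U$ are chosen during the run. The columns for $X_i$ that are still undetermined are chosen when call $i$ arrives. The remaining ones are chosen after the output. Each column is taken orthogonal to all vectors submitted so far, and the dimension permits this.

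The vector $g$ of call $i$ then satisfies $U^Tg\in X_{i-1}$. So the answer in $UX_i$ uses only columns already chosen. An exact value of $h$ is also determined by those columns.

The output $g$ satisfies $U^Tg\in X_N$, so $U^Tg$ has a zero coordinate in every block. Evaluating at the corresponding vertices gives $h^*(g)\ge(k+1)\eta$. Also $\xi^*\ge-\sum_jm_j/(2\lambda_j^2)\ge-1/a$. Hence $\phi(g)>K$. □

## 3. The Doubly Logarithmic Linearization Method

Let $A_L=\{g:\phi(g)\le L\}$. By (3) and convexity,

$$\tfrac1{2D}B\subset A_1-g^*\subset\sqrt2B,\qquad A_T-g^*\subset\tfrac TL(A_L-g^*)\quad(T\ge L>0). \tag{4}$$

For $L\ge1$ and $\eta>0$, put $R(x,L,\eta)=P_t(x)$ with $t=\eta^2/(2L)$. Let $\tilde p$ be this point, and let $p$ be the exact minimizer in $\phi_t(x)$. Lemma 1(b), the minimality of $p$ and $\phi\ge0$ give, for every $a\in A_L$,

$$\|\tilde p-p\|\le\eta,\qquad\|p-x\|^2\le\|a-x\|^2+\eta^2,\qquad\phi(p)\le L\Big(1+\frac{\|a-x\|^2}{\eta^2}\Big), \tag{5}$$

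$$\langle x-\tilde p,a-x\rangle\le\eta^2. \tag{6}$$

Thus $R$ resembles a projection onto $A_L$. It can be made as precise as we wish, but the point it locates may then lie on a much higher level.

The method uses this trade-off to find the widths of the level sets one at a time. Each width is found by bisection on a logarithmic scale. Building a parallelepiped one direction at a time is a classical device, see [2]. A doubly logarithmic search by repeated squaring appears, for a different problem, in [9].

Fix $\theta\in(0,1]$ and $\gamma\in(0,n^{-1/2}]$.

**Notations**

| Symbol | Value |
|---|---|
| $G,\ H,\ S$ | $100/\gamma^2,\quad G^{n+1},\quad 4H^2$ |
| $L_k,\ \beta_k,\ \kappa_k$ | $S^{3k},\quad S^{5k},\quad G^{n+1-k}$ |
| $J,\ Q$ | $\lceil\log_2\log_2\Lambda\rceil,\quad n(17(J+1)+20n)$ |
| $\rho,\ m$ | $\theta^nS^{-15n^2}/n,\quad\lceil3n\ln(n/\rho)\rceil$ |

A *probe set* in a subspace is chosen in one of two ways. In the deterministic version it consists of an orthonormal basis and its negatives. In the randomized version it is $\{u,-u\}$, where $u$ is a fresh uniformly distributed unit vector.

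**Algorithm II: linearization by width search.**

**Step 0:** `Initiation`
Let $z$ answer the call $(0,1)$. Set $g=-z$, $r=3$, $V=\{0\}$, $k=0$ and $s=S^{2^J}$.

**Step 1:** `Width test`
Put $\eta=r/s$, $\sigma=H\eta$ and $T=2s^2L_k$. Compute $\tilde p=R(g,L_k,\eta)$. For each $u$ in a probe set in $V^\perp$, compute $\tilde q=R(\tilde p+\sigma u,T,\eta)$. The test is *positive* if some probe gives

$$\langle u,\tilde q-\tilde p\rangle\ge\gamma^2\sigma/4 .$$

In that case keep this pair $u,\tilde q$.

**Step 2:** `Update the search`
If the test is negative, set $g=\tilde p$, $r=2\sigma$ and go to Step 1. If it is positive and $s>S$, replace $s$ by $\sqrt s$ and go to Step 1.

**Step 3:** `Record a slab`
Let $V^+=V+\operatorname{span}(\tilde q-\tilde p)$, and let $e_k$ be a unit vector in $V^+\cap V^\perp$. Put $r_k=r$, $\tau=100\beta_kG^4r$ and $x=g+\tau e_k$. Define

$$y_k=\frac{x-R(x,L_k,\tau/G)}\tau,\qquad E_k=\{a:|\langle y_k,a-g\rangle|\le S^{10n}r_k\}.$$

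**Step 4:** `Next stage`
Replace $g$ by $\frac1Sg+(1-\frac1S)\frac{\tilde p+\tilde q}2$. Set $r=2\eta$, $V=V^+$ and $s=S^{2^J}$, and increase $k$ by one. If $k<n$, go to Step 1.

**Step 5:** `Cutting planes`
Put $E=\bigcap_kE_k$ and $t=\theta/(8\Lambda)$. For $i=1,\dots,m$, let $g^i$ be the centroid of $\{a\in E:\ell_j(a)\le0\text{ for }j<i\}$, and set

$$\ell_i(a)=\tfrac1t\langle g^i-P_t(g^i),a-g^i\rangle .$$

**Step 6:** `Output`
Let $B_E$ be the image of $\rho B$ under the linear part of an affine bijection from $[-1,1]^n$ onto $E$. Find convex weights $\alpha_i$ such that

$$\sum_i\alpha_i\max_{a+B_E}\ell_i\ge0\quad\text{whenever }a+B_E\subset E. \tag{7}$$

Output $\sum_i\alpha_ig^i$.

**End of the algorithm**

**Remarks**

(i) The algorithm stops with an arbitrary output if it would need more than $Q$ tests, or if $E$ is unbounded. We shall see that this happens only after an unlucky random probe.

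(ii) Steps 5 and 6 are the center of gravity method, followed by an accuracy certificate in the sense of [12]. No function values are used.

## 4. Complexity analysis

In a test, $p$ and $q$ denote the exact points that correspond to $\tilde p$ and $\tilde q$ in (5). A negative test is *correct* if

$$A_T\cap(p+V^\perp)\subset p+\sigma B. \tag{8}$$

In Lemmas 2–4 we assume that all negative tests made so far are correct.

Within stage $k$ we write $L,\beta,\kappa$ for $L_k,\beta_k,\kappa_k$, and $\hat g,\hat r$ for the initial values of $g,r$. The stage is *regular* if there are a point $\hat b$, a subspace $W$ with $\dim W=\dim V=k$, and a compact convex set $\Pi=-\Pi\subset W$ such that:

- (I1) $\hat b+\Pi\subset A_L$ and $\|\hat g-\hat b\|\le\hat r$;
- (I2) $W\cap\kappa\hat rB\subset\Pi$;
- (I3) $|\operatorname{dist}(x,V)-\operatorname{dist}(x,W)|\le\|x\|/\kappa$ for all $x$;
- (I4) $A_L-A_L\subset\beta(\Pi+\hat rB)$.

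The objects $\hat b,W,\Pi$ are unknown to the algorithm. Stage $0$ is regular, with $\hat b=g^*$ and $\Pi=W=\{0\}$.

By (I3), orthogonal projection onto $V$ shortens vectors of $W$ by at most a factor $2$. Hence each $x$ has a unique decomposition

$$x=v+d,\qquad v\in W,\quad d\in V^\perp,\quad\|v\|\le2\|x\|. \tag{9}$$

**Lemma 2.** *Throughout a regular stage there is a point $b\in\hat b+W$ with $\|b-\hat b\|\le12(\hat r-r)$ and*

$$\|g-b\|\le r,\qquad b+\tfrac12\Pi\subset A_L,\qquad A_L-A_L\subset10\beta(\Pi+rB). \tag{10}$$

*Moreover, $p\in A_T$ in every test.*

*Proof.* Initially take $b=\hat b$. Suppose (10) holds before a test. Then (5) with $a=b$ gives $p\in A_T$ and $\|p-b\|\le3r$.

Within a stage, only a negative test changes $g$ and $r$. Its new radius is

$$r^+=2\sigma=r\sqrt S/s\le r/\sqrt s\le r/2 . \tag{11}$$

Let $b^+$ be $b$ plus the $W$-component of $p-b$ in (9). Then $\|b^+-b\|\le6r\le12(r-r^+)$. By (I2), $b^+\in\hat b+\frac12\Pi$, so $b^++\frac12\Pi\subset A_L$. Also $b^+\in p+V^\perp$. Thus (8) gives $\|\tilde p-b^+\|\le\eta+\sigma\le r^+$.

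Let $a\in A_L$, and decompose $a-b^+=v+d$ by (9). By (I4) and (I2), $v\in2\beta\Pi$, so $b^+-v/(4\beta)\in A_L$. The point $b^++d/(1+4\beta)$ is a convex combination of this point and $a$. It therefore lies in $A_L\cap(p+V^\perp)$, as does $b^+$. By (8),

$$\|d\|\le2\sigma(1+4\beta)\le5\beta r^+.$$

Hence $A_L-b^+\subset5\beta(\Pi+r^+B)$, and (10) follows. □

**Lemma 3.** *Every stage is regular, and (I1)–(I4) also hold when $k$ reaches $n$. At most $Q$ tests are made, and*

$$\operatorname{vol}A_{L_n}\ge(2S)^{-n^2}\prod_{k<n}r_k .$$

*Proof. Positive tests.* Consider a positive test in a regular stage, and put $c=q-p$. The probe point is within $\sigma+\eta$ of $p\in A_T$. So (5) gives

$$p,q\in A_{Ss^2L},\qquad\|c\|\le2\sigma+3\eta\le3\sigma .$$

By (I3),

$$\operatorname{dist}(c,W)\ge\langle u,c\rangle-\frac{3\sigma}\kappa\ge\frac{25\sigma}G-\frac{2\sigma}H-\frac{3\sigma}\kappa\ge\frac{20\sigma}G\ge20\eta. \tag{12}$$

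Let $r'$ be any later radius in the same stage. By (4) and (10), $c\in10\beta Ss^2(\Pi+r'B)$. Together with (12), this gives

$$r'\ge r/(\beta s^4). \tag{13}$$

*Counting the tests.* Suppose the parameter takes the value $s=S^{2^j}$ when the radius is $r$. We claim that all later radii in the stage satisfy $r'\ge r/(\beta s^8)$. For $j<J$, this is (13) for the preceding positive test, whose parameter was $s^2$. For $j=J$, relations (4) and (10) with $k<n$ give $10\beta r'\ge1/D$. The claim then follows from $r\le3$ and $s\ge\Lambda$.

By (11), the number of negative tests with this parameter is at most

$$16+\frac{2\log\beta}{\log s}=16+\frac{10k}{2^j}.$$

They are followed by one positive test. Summing over $j$, the stage has at most $17(J+1)+20k$ tests.

*The next stage.* In the last test $s=S$ and $\eta=r_k/S$. Define

$$\hat b^+=\tfrac1Sb+(1-\tfrac1S)\tfrac{p+q}2,\qquad\Pi^+=\tfrac1{2S}\Pi+\tfrac14[-c,c],\qquad W^+=W+\operatorname{span}(c).$$

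Both $b+\frac12\Pi$ and $[p,q]$ lie in $A_{S^3L}$, and hence so does $\hat b^++\Pi^+$. The new $g$ is within $r_k/S+\eta=2\eta$ of $\hat b^+$. This proves (I1).

By (4) and (10),

$$A_{S^3L}-A_{S^3L}\subset10\beta S^3(\Pi+r_kB)\subset\beta S^5(\Pi^++2\eta B),$$

which is (I4).

Write $x\in W^+$ as $v+\alpha c$ with $v\in W$. By (12),

$$|\alpha|\le\frac{G\|x\|}{20\sigma},\qquad\|v\|\le\|x\|+3\sigma|\alpha|\le\frac{G\|x\|}5 .$$

If $\|x\|\le2\eta\kappa/G$, then $|\alpha|\le\frac1{10}$ and $\|v\|\le\kappa\hat r/(2S)$. So $x\in\Pi^+$, which is (I2). For every $x\in W^+$,

$$\operatorname{dist}(x,V^+)\le\|v\|/\kappa+2\eta|\alpha|\le G\|x\|/\kappa .$$

For subspaces of equal dimension, this one-sided bound is also a bound on the norm of the difference of their orthogonal projectors. Hence (I3) holds.

Finally,

$$\operatorname{vol}_{k+1}\Pi^+=(2S)^{-k}\operatorname{vol}_k\Pi\cdot\tfrac12\operatorname{dist}(c,W)\ge(2S)^{-n}r_k\operatorname{vol}_k\Pi .$$

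Multiplying these inequalities, with $\operatorname{vol}_0\{0\}=1$, and using (I1) for $k=n$ completes the proof. □

**Lemma 4.** *The set $E$ is a parallelepiped containing $A_1$, and $A_{\theta/2}$ contains a translate of $B_E$.*

*Proof.* Consider Step 3. Let $p'$ be the exact point of its call, and put $\delta=\tau/G$ and $\Delta=\|p'-g\|$.

Since $\|b-x\|\le\tau+r$, (5) gives $\phi(p')\le2G^2L$. By (4) and (10), $\operatorname{dist}(p'-g,W)\le21\beta G^2r$. By (I3),

$$\langle e_k,p'-g\rangle\le\Delta/G+21\beta G^2r .$$

The middle inequality in (5) now yields

$$\Delta^2\le2\tau\langle e_k,p'-g\rangle+2\tau r+r^2+\delta^2\le2\delta\Delta+2\delta^2 .$$

Thus $\Delta\le3\delta$, and $\|y_k-e_k\|\le4/G\le1/(25n)$. The $e_k$ are orthonormal, so $|\det(y_0,\dots,y_{n-1})|\ge2^{-n}$.

By (6), every $a\in A_L$ satisfies

$$\langle y_k,a-b\rangle\le\|y_k\|(\tau+r)+\tau/G^2\le2\tau .$$

Taking $a\in b+\frac12\Pi$ shows that $|\langle y_k,\cdot\rangle|\le4\tau$ on $\Pi$. By (10), for every $a\in A_L$,

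$$|\langle y_k,a-g\rangle|\le10\beta(4\tau+2r)+2r\le50\beta\tau\le S^{10n}r .$$

Hence $A_1\subset E$ and $\operatorname{vol}E\le(4S^{10n})^n\prod_kr_k$. By (4) and Lemma 3,

$$\operatorname{vol}A_{\theta/2}\ge\Big(\frac\theta{2S^{3n}}\Big)^n\operatorname{vol}A_{L_n}\ge\theta^nS^{-15n^2}\operatorname{vol}E .$$

Pass to coordinates in which $E=[-1,1]^n$. The volume of a convex body is at most its inradius times its surface area. The surface area of $A_{\theta/2}$ is at most that of the cube, which is $n\operatorname{vol}E$. So the inradius of $A_{\theta/2}$ is at least $\rho$. □

**Theorem 2.** *Let $\theta\in(0,1]$ and $\omega\in(0,1)$. For every closed proper convex $h$ with $\operatorname{diam}\operatorname{dom}h\le\sqrt\Lambda$, and every solver:*

(a) *the deterministic version of Algorithm II, with $\gamma=n^{-1/2}$, finds $g$ with $\phi(g)\le1+\theta$ in*

$$O\big(n^2\log\log\Lambda+n^4\log(2n/\theta)\big)\ \text{calls};$$

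(b) *the randomized version, with $\gamma=\omega/(Q\sqrt n)$, does so with probability at least $1-\omega$ in*

$$51nJ+O\big(n^4\log(2nJ/(\omega\theta))\big)\ \text{calls}.$$

*The implied constants are absolute.*

*Proof.* Consider a test before which all negative tests were correct, so that $p\in A_T$. Suppose (8) fails. By convexity there is $d\in V^\perp$ with $\|d\|=\gamma\sigma$ and $p+d\in A_T$. It can be fixed before the probe set is drawn.

If a probe satisfies $\langle u,d\rangle\ge\gamma\|d\|$, then $\|d-\sigma u\|\le\sigma(1-\gamma^2/2)$. Applying (5) with $a=p+d$ gives

$$\langle u,\tilde q-\tilde p\rangle\ge\sigma-\|\tilde q-\tilde p-\sigma u\|\ge\tfrac12\gamma^2\sigma-3\eta\ge\tfrac14\gamma^2\sigma,$$

so the test is positive.

The deterministic probe set always contains such a $u$. The random one fails to contain it with probability at most $\gamma\sqrt n$, by the standard bound for one coordinate of a uniform unit vector. Thus, with probability at least $1-Q\gamma\sqrt n=1-\omega$, none of the first $Q$ tests is an incorrect negative. On this event, and always in the deterministic version, Lemmas 2–4 apply.

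We next show that weights satisfying (7) exist. If some $\ell_i$ is identically zero, give it weight one. Otherwise use Grünbaum's theorem [6]: a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. The volume left after $m$ cuts is then less than $(\rho/n)^n\operatorname{vol}E\le\operatorname{vol}B_E$. So whenever $a+B_E\subset E$, some $i$ has $\max_{a+B_E}\ell_i>0$. These maxima are affine in $a$, and the minimax theorem gives (7).

Take $a$ with $a+B_E\subset A_{\theta/2}$. By Lemma 1(b),

$$\phi_t(g^i)+\max_{a+B_E}\ell_i\le1+\theta/2 .$$

By (7) and convexity, the output $g$ satisfies $\phi_t(g)\le1+\theta/2$. Lemma 1(c) gives $\phi(g)\le1+\theta/2+t(6+2\Lambda)\le1+\theta$.

A test costs at most $2n+1$ calls in the deterministic version and $3$ calls in the randomized one. The other steps cost $1+n+m$ calls, where $m=O(n^4\log(G/\theta))$. Since there are at most $Q$ tests, both bounds follow. □

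The matching lower bound needs only linear functions on a box. A call can halve the number of unknown digits in one coefficient, but it reveals few digits of the others.

**Theorem 3.** *Fix $n\ge1$, $K>1$ and $\zeta\in(0,1)$, and let $\Lambda$ be sufficiently large. Consider a possibly randomized method that sees only the returned points and makes at most*

$$N\le(1-\zeta)\,n\log_2\log_2\Lambda$$

*calls. There are a linear function on a box of diameter at most $\sqrt\Lambda$, and a solver, for which the method succeeds with probability at most $(3nN+4K)/\log_2\Lambda$.*

*Proof.* Put

$$X=\Big\lfloor\frac{\log_2\Lambda}{3n}\Big\rfloor,\qquad c_i=(n2^X)^{1-i},\qquad d_i=2^X/c_i\qquad(1\le i\le n).$$

Let $h(z)=\langle a,z\rangle$ on $\prod_i[-d_i,d_i]$, where the $a_i$ are independent and uniform on $[0,c_i]$. For large $\Lambda$ the squared diameter is at most $4n^{2n}\Lambda^{2/3}\le\Lambda$. Since $d_i\ge2c_i$, we have $z^*=-a$ and

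$$\phi(g)=\sum_id_i|g_i-a_i|+\tfrac12\|g\|^2-\tfrac12\|a\|^2\ge\tfrac12\sum_id_i|g_i-a_i|. \tag{14}$$

*The solver.* It keeps intervals $I_i\ni a_i$, initially $[0,c_i]$. On a call $(g,\nu)$ it bisects each $I_i$, retaining the half that contains $a_i$, until

$$n|I_i|^2\le\nu\qquad\text{or}\qquad\operatorname{dist}(g_i,I_i)\ge\nu d_i .$$

It returns the exact solution of the subproblem in which each $a_i$ is replaced by the left endpoint of $I_i$.

In the first case, strong convexity bounds the error in coordinate $i$ by $|I_i|^2/(2\nu)\le1/(2n)$. In the second case all coefficients in $I_i$ give the same solution $\pm d_i$, so the error is zero. The answer is therefore admissible. We may disclose the intervals to the method. Conditionally on the history, $a$ is then uniform on $\prod_iI_i$.

*Exceptional events.* A pair consisting of a call and a coordinate $i$ is *exceptional* if $\nu d_i\le2^{-J}|I_i|$ before the call and more than $J$ bisections are made. Under the first condition, at most three of the $2^J$ equal subintervals of $I_i$ are at distance less than $\nu d_i$ from $g_i$. So an exceptional pair occurs with probability at most $3nN2^{-J}$. Suppose there is none.

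*Progress in one call.* Charge a call to coordinate $i$ if $d_i^{-2}\le\nu<nc_i^2$. These ranges are disjoint, since $c_{i+1}=1/(nd_i)$. Let $b_i=\log_2(d_i|I_i|)$, which is initially $X$, and suppose that $b_i\ge J$ before a call.

If the call is not charged to $i$, there are two cases. When $\nu\ge nc_i^2$, no bisection is made. When $\nu<d_i^{-2}$, we have $\nu d_i\le2^{-J}|I_i|$, so $b_i$ decreases by at most $J$.

Suppose the call is charged to $i$ and $b_i$ decreases by more than $J$. Then $\nu>2^{-J}|I_i|/d_i$. The last bisected interval violated the first stopping condition, so the new interval satisfies $4n|I_i^+|^2>\nu$. Once $2^J\ge4n$, this gives $b_i^+\ge b_i/2-J$. The same bound clearly holds if $b_i$ decreases by at most $J$.

*Conclusion.* Some coordinate is charged at most $N/n$ times. By induction over the calls, it satisfies throughout

$$b_i\ge X2^{-N/n}-NJ\ge\frac{(\log_2\Lambda)^\zeta}{4n}-nJ^2\ge J$$

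for large $\Lambda$. By (14), success requires $|g_i-a_i|\le2K/d_i$. Given the history, this has probability at most $4K2^{-J}$. The total success probability is therefore at most $(3nN+4K)2^{-J}$. Averaging over $a$ gives a fixed instance with this bound. □

Theorems 2 and 3 together give the main result.

**Theorem 4.** *Let $N_n(K,\Lambda)$ be the least number of calls with which a randomized method, seeing only the returned points, succeeds with probability at least $2/3$ for every solver and every closed proper convex $h$ on $R^n$ with $\operatorname{diam}\operatorname{dom}h\le\sqrt\Lambda$. For all fixed $n\ge1$ and $K>1$,*

$$1\le\liminf_{\Lambda\to\infty}\frac{N_n(K,\Lambda)}{n\log_2\log_2\Lambda}\le\limsup_{\Lambda\to\infty}\frac{N_n(K,\Lambda)}{n\log_2\log_2\Lambda}\le51 .$$

*Proof.* Apply Theorem 2(b) with $\theta=\min\{K-1,1\}$ and $\omega=1/3$, and Theorem 3 with $\zeta\downarrow0$. □

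**Remarks**

(i) By (2) and Theorem 3, the inclusion assumed in [11] cannot be restored from a bounded number of $\varepsilon$-optimal points, even with $K\varepsilon$ in place of $\varepsilon$ and with $n=1$.

(ii) For deterministic methods in fixed dimension, the bounds agree in $\Lambda$ but differ by a factor of order $n$. Theorem 3 does not cover methods that also evaluate $h$, and Theorem 1 does not settle integer values of $K$.
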